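\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\overset{\rm def}{=}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sampling Noise Does Not Average Out in\\ Inexact Proximal Cubic Regularized Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Liu and Jiang showed that the inexact proximal cubic regularized Newton method solves convex stochastic problems with $\tilde\cO(\epsilon^{-5/2})$ gradient samples, provided that its iterates stay bounded. Their analysis treats sampling errors as adversarial, which is wasteful for first-order methods. We show that here it is not: the cubic step turns bounded, symmetric, additive noise into a systematic drift. On a linear program in three variables the method needs $\Omega(\epsilon^{-5/2})$ samples, for every adaptive choice of batch sizes and admissible regularization parameters. It is therefore strictly slower than stochastic gradient descent. We also prove a dimension-free upper bound that does not assume bounded iterates and that matches the lower bound up to one logarithm. Finally, gradient batches of size $t^a$ guarantee almost sure convergence of the iterates if and only if $a>4$.
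\end{abstract}

\section{Introduction}

We consider the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\bbR^d}\big\{F(x)\defeq f(x)+h(x)\big\},
\end{equation}
where $f$ is convex with an $L_3$-Lipschitz Hessian, $h$ is proper, closed and convex, and a minimizer $x^*$ exists. Cubic regularization of Newton's method \cite{np} reaches accuracy $\epsilon$ in $\cO(\epsilon^{-1/2})$ iterations. The Inexact Proximal Cubic regularized Newton Method (IPCNM) of Song, Liu and Jiang \cite{slj} takes estimates $g_t$ and $H_t\succeq0$ of the derivatives of $f$ at $x_t$, and lets $x_{t+1}$ be an approximate minimizer of
\begin{equation}\label{eq:model}
m_t(x)\defeq f(x_t)+\ip{g_t}{x-x_t}+\frac12\ip{H_t(x-x_t)}{x-x_t}+\frac{\eta}{6}\|x-x_t\|^3+h(x).
\end{equation}
When the estimates are minibatch averages, they use about $t^4$ gradient samples in iteration $t$ and obtain the overall complexity $\tilde\cO(\epsilon^{-5/2})$. They assume that all iterates stay within a distance $D$ of $x^*$.

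Their argument uses the samples only to bound the norms of the errors. For the proximal gradient method the same argument gives $\tilde\cO(\epsilon^{-3})$ \cite[Table 2]{slj}, although the true complexity is $\cO(\epsilon^{-2})$ \cite{lan}, because independent errors cancel over the iterations. One might expect the same improvement for IPCNM. Heuristically, under gradient noise of size $\nu$ it resembles stochastic gradient descent (SGD) with step size $(\eta\nu)^{-1/2}$. This suggests that batches of size $t^2$ suffice and that the complexity is $\cO(\epsilon^{-2})$. So we ask: \emph{does sampling noise average out along the iterations of IPCNM?}

It does not. \emph{Independent symmetric noise can do as much harm to IPCNM as adversarial errors of the same size.} The reason is that the damping $\frac\eta2\|x_{t+1}-x_t\|$ depends on the current noise. When $h$ blocks one coordinate, the step gets shorter, the damping falls, and the other coordinates move further. This happens for only one sign of the noise, so the iterates drift, and they can drift uphill.

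Section \ref{sec:result} compares our results with earlier work on two topics:
\begin{itemize}
\item the overall complexity in the online stochastic setting;
\item the boundedness and convergence of the iterates.
\end{itemize}
Section \ref{sec:lower} gives the lower bounds and Section \ref{sec:upper} the matching upper bounds. The proofs are in the appendix.

\section{Related Work and Main Results}\label{sec:result}

We first fix the notation and the setting. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $F^*=F(x^*)$ and $R=\|x_0-x^*\|$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The method is Algorithm \ref{alg}. The choice in \cite{slj} is $\eta=3L_3$.

\begin{algorithm}[ht]
\caption{IPCNM \cite{slj}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_0\in\operatorname{dom}h$ and $\eta\ge L_3>0$
\FOR{$t=0,1,2,\ldots$}
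\STATE Form estimates $g_t$ of $\nabla f(x_t)$ and $H_t\succeq 0$ of $\nabla^2f(x_t)$
\STATE Let $x_{t+1}$ be an approximate minimizer of \eqref{eq:model}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We compare two models of inexactness.

\begin{assumption}[Arbitrary errors]\label{ass:adv}
There is a nonincreasing sequence $\delta_t\ge0$ such that
\[
\|g_t-\nabla f(x_t)\|\le\eta\delta_t^2,\qquad \|H_t-\nabla^2f(x_t)\|\le\eta\delta_t,\qquad m_t(x_{t+1})-\min m_t\le\eta\delta_t^3 .
\]
\end{assumption}

For $\eta=3L_3$ this says, up to constants, that the combined error $E_t$ of \cite[Lemma 1]{slj} is at most $L_3\delta_t^3$.

\begin{assumption}[Sampling errors]\label{ass:samp}
There are random convex functions $f(\cdot;\xi)$ whose gradients and Hessians are unbiased for those of $f$, with
\[
\|\nabla f(x;\xi)-\nabla f(x)\|\le\tau,\qquad\|\nabla^2f(x;\xi)-\nabla^2f(x)\|\le\tau'
\]
almost surely. The estimates $g_t$ and $H_t$ average $n_t\ge1$ and $n_t'\ge1$ fresh independent samples, and $m_t$ is minimized exactly.
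\end{assumption}

\subsection{Overall complexity in the online stochastic setting}

Upper bounds for inexact cubic and tensor methods on convex problems appear in \cite{ghadimi,slj,dn,ag1}. Modified methods, which add quadratic regularization, acceleration or contracted steps, attain the optimal dependence on the gradient noise \cite{ag2,ag3}. For IPCNM itself, the best lower bound that we know of on the cost of the noise is $\Omega(\tau^2R^2\epsilon^{-2})$, which holds for all methods \cite{ny}. We close the gap between the exponents $2$ and $5/2$; see Table \ref{tb}.

\begin{table}[ht]
\caption{Gradient samples needed by IPCNM because of noise, in the convex setting}\label{tb}
\begin{center}\small
\begin{tabular}{llll}
\toprule
Bound & Source & Samples & Scope\\
\midrule
Upper & \cite{slj} & $\tilde\cO(\tau^2L_3^{1/2}D^{7/2}\epsilon^{-5/2})$ & assumes $\sup_t\|x_t-x^*\|\le D$\\
 & \textbf{Corollary \ref{cor:online}} & $\tilde\cO(\tau^2L_3^{1/2}R^{7/2}\epsilon^{-5/2})$ & no boundedness assumption\\
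\midrule
Lower & \cite{ny} & $\Omega(\tau^2R^2\epsilon^{-2})$ & any method\\
 & \textbf{Theorem \ref{thm:lp}} & $\Omega(\tau^2L_3^{1/2}R^{7/2}\epsilon^{-5/2})$ & any adaptive $n_t$ and $\eta_t\ge L_3$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

It is known that steps which are nonlinear in the current gradient can be biased. The closest results concern normalized SGD \cite{hazan}, Adam \cite{reddi} and clipped SGD \cite{kol}. Their examples use skewed noise, and symmetric noise is known to be benign for clipping \cite{chen}. Skewness cannot settle our question, because large batches of bounded samples are nearly symmetric. Our noise is exactly symmetric and independent of $x$, and our Hessians are exact.

\subsection{Boundedness and convergence of the iterates}

The standard rate of the unaccelerated cubic Newton method involves the radius of a sublevel set \cite{np,dn}; see also the recent survey \cite[Theorem 12.4]{survey}. Nesterov \cite{nes23} observes that this radius can be exponentially larger than $R$, and obtains bounds in terms of $R$ by adding a correction step. For the inexact proximal gradient method, Schmidt, Le Roux and Bach \cite{srb} proved a bound in which $R$ is increased by the sum of the errors. We prove the analogue for the unmodified IPCNM. With $S_t\defeq\sum_{k<t}\delta_k$, its worst-case error is of order
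\[
\eta\,(R+S_t)^3/t^2 .
\]
The upper bound holds under Assumption \ref{ass:adv}. Sampling noise alone attains it, with $\eta\delta_k^2=\tau/\sqrt{n_k}$.

The proof of the upper bound uses the second-order self-bounding inequality of Zhang, Chen, Li and Zhang \cite{zclz}, and the hole-filling idea from elliptic regularity theory \cite{widman}.

Our lower bounds need a nonsmooth term $h$, and those on the objective are in expectation. We do not settle the sample complexity in the case $h=0$.

\section{IPCNM under sampling noise}\label{sec:lower}

Our instances are in $\bbR^3$, with coordinates $x^{(1)},x^{(2)},x^{(3)}$. Let $\kappa>0$ be the absolute constant of Lemma \ref{lem:drift}. The noise is
\begin{equation}\label{eq:noise}
f(x;\xi)=f(x)+\ip\xi x,\qquad \xi=(\zeta_1,\zeta_2,-\kappa\zeta_1),\qquad \zeta\text{ uniform on the disk of radius }\tau/2,
\end{equation}
which satisfies Assumption \ref{ass:samp} with $\tau'=0$. We follow the linear functional
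\[
\ell(x)\defeq x^{(3)}-\tfrac23\kappa\,x^{(1)} .
\]
After rescaling, a step at distance $v$ from the boundary of $\{x^{(1)}\ge0\}$ has the form
\begin{equation}\label{eq:step}
z=\argmin_{z\in\bbR^3,\ z_1\ge-v}\Big\{(\gamma+\zeta_1)z_1+\zeta_2z_2+\kappa(b\gamma-\zeta_1)z_3+\frac\mu2z_1^2+\frac13\|z\|^3\Big\}.
\end{equation}
Here $\gamma\,(1,0,\kappa b)$ is the true gradient and $\mu$ is the curvature. The key lemma says that $\ell$ increases on average, at every distance from the boundary.

\begin{lemma}\label{lem:drift}
There are absolute constants $\kappa,c_0\in(0,1)$ and $\vartheta\in(0,\frac14]$ such that the following holds for all $v\ge0$, when $\zeta$ in \eqref{eq:step} is uniform on the unit circle.
\begin{itemize}
\item[(i)] If $\mu=0$, $b=\kappa$ and $0\le\gamma\le\kappa$, then $\E\,\ell(z)\ge c_0\gamma$.
\item[(ii)] If $b=0$, $\gamma=\vartheta v^2$ and $\mu=2\vartheta v$, then $\E\,\ell(z)\ge c_0(1+v)$.
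\end{itemize}
\end{lemma}

Part (ii) holds at all noise levels for one fixed function. It shows that the errors of different iterations add up.

\begin{theorem}[Accumulation of noise]\label{thm:acc}
Let $L_3\le\eta\le4L_3$ and $\tau>0$. Let the batch sizes $n_k$ be deterministic, and put $\delta_k=(\tau^2/(\eta^2n_k))^{1/4}$. Run IPCNM with the noise \eqref{eq:noise}.
\begin{itemize}
\item[(a)] Let $f(x)=\frac{\vartheta\eta}6|x^{(1)}|^3$, let $h$ be the indicator of $\{x^{(1)}\ge0\}$, and start at the minimizer $x_0=0$. Then $\E\|x_t\|\ge cS_t$. If $S_t\to\infty$, then $\liminf_t\|x_t\|/S_t\ge c$ almost surely.
\item[(b)] For all $R\ge0$ and $t\ge1$ there is an instance of \eqref{eq:prob} with $\|x_0-x^*\|=R$ and
\[
\E[F(x_t)-F^*]\ge c\,\eta\,(R+S_t)^3/t^2 .
\]
\end{itemize}
\end{theorem}

For a horizon $t$ and a fixed confidence level, the proof of \cite[Corollary 1]{slj} allows $n_k$ of order $\tau^2(k+2)^4\log t/(L_3^2D^4)$. Part (a) then gives $\E\|x_t-x^*\|\ge cD(\log t)^{3/4}$ for large $t$. So on this instance the boundedness assumption fails under those batch sizes, whatever $D$ is.

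One could try to suppress the noise by increasing $\eta$, as one decreases the step size of SGD. Part (i) of Lemma \ref{lem:drift} rules this out.

\begin{theorem}[Sample complexity]\label{thm:lp}
Let $L_3,\tau,R,\epsilon>0$ and $p=4\epsilon/(\kappa^2R)$. Consider the linear program
\[
f(x)=p\,(x^{(1)}+\kappa^2x^{(3)}),\qquad h=\text{the indicator of }\{x^{(1)}\ge0,\ x^{(3)}\ge0\},
\]
with the noise \eqref{eq:noise} and $x_0=(0,0,R)$. Before each iteration, let the batch size $n_t$, the parameter $\eta=\eta_t\ge L_3$ and the decision to stop be chosen as arbitrary functions of the past. Suppose that the method stops at iteration $T$ and always uses at most
\[
N\le c\,\tau^2L_3^{1/2}R^{7/2}\epsilon^{-5/2}
\]
gradient samples. Then $\E[F(x_T)-F^*]\ge2\epsilon$. The same holds for any convex combination of the points $x_{\min\{t,T\}}$ with deterministic weights.
\end{theorem}

Projected SGD solves this instance with $\cO(1+\tau^2R^2\epsilon^{-2})$ samples. For IPCNM, the proof shows that $\E F(x_t)\to\infty$ for any fixed $\eta$ and any fixed batch size below $c\tau^2/p^2$.

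In both theorems the Lagrange multipliers of the subproblems are uniformly bounded. Hence each constraint $x^{(j)}\ge0$ can be replaced by an exact penalty $K(|x^{(j)}|-x^{(j)})$. Moving the linear part into $f$ makes $h$ a weighted $\ell_1$ regularizer.

\section{IPCNM under arbitrary errors}\label{sec:upper}

We now show that adversarial errors do no more harm than this. Let $y_0=x_0$, let $y_{k+1}$ be the exact minimizer of $m_k$, and put $R_k=\|y_k-x^*\|$ and $\bar R_K=\max_{k\le K}R_k$. The next lemma replaces the assumption of bounded iterates.

\begin{lemma}\label{lem:block}
Suppose that $\eta\ge L_3$ and that Assumption \ref{ass:adv} holds. There are an absolute constant $\theta>0$ and numbers $\alpha_k\ge0$, independent of the choice of $x^*$, such that $R_{k+1}\le R_k+\alpha_k$ and
\[
\sum_{k=K}^{2K-1}\alpha_k\lesssim K^{-\theta}\bar R_K+K\delta_{K/2-1}\qquad\text{for all even }K\ge2 .
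\]
\end{lemma}

\begin{theorem}[The convex setting]\label{thm:upper}
Suppose that $\eta\ge L_3$ and that Assumption \ref{ass:adv} holds. Then for all $t\ge1$,
\[
\|x_t-x^*\|\le C(R+S_t),\qquad F(x_t)-F^*\le C\eta\,(R+S_t)^3/t^2 .
\]
If $\sum_t\delta_t<\infty$, then $x_t$ converges to a minimizer.
\end{theorem}

We close with two consequences for the online stochastic setting.

\begin{corollary}[Overall complexity]\label{cor:online}
Suppose that Assumption \ref{ass:samp} holds, $L_3\le\eta\le4L_3$ and $\epsilon\le L_3R^3$. With $t=\cO((L_3R^3/\epsilon)^{1/2})$ iterations and suitable constant batch sizes, IPCNM attains $\E[F(x_t)-F^*]\le\epsilon$ using
\[
\cO\big(t+\tau^2L_3^{1/2}R^{7/2}\epsilon^{-5/2}\log 2t\big)
\quad\text{and}\quad
\cO\big(t+\tau'^2L_3^{-1/2}R^{5/2}\epsilon^{-3/2}\log 2dt\big)
\]
gradient and Hessian samples, respectively.
\end{corollary}

\begin{corollary}[Convergence of the iterates]\label{cor:threshold}
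Let $L_3\le\eta\le4L_3$, $n_t=\lceil(t+1)^a\rceil$ and $n_t'=\lceil(t+1)^{a'}\rceil$, where $a\ge0$ and $a'>2$. The iterates converge almost surely on every problem that satisfies Assumption \ref{ass:samp} if and only if $a>4$.
\end{corollary}

\appendix

\section{Some technical results}

Write $D_f(a,b)=f(a)-f(b)-\ip{\nabla f(b)}{a-b}$, and put
\[
\omega(s)=\tfrac13\|s\|^3,\qquad J(s)=\nabla\omega(s)=\|s\|s,\qquad\Theta(a,b)=(\|a\|+\|b\|)\|a-b\|^2\ \ge\ \|a-b\|^3 .
\]

\begin{lemma}\label{lem:cubic}
For all $a,b$ we have $\|J(a)-J(b)\|\le(\|a\|+\|b\|)\|a-b\|$, and
\[
\ip{J(a)-J(b)}{a-b}\ge\tfrac12\Theta(a,b),\qquad\tfrac16\Theta(a,b)\le D_\omega(a,b)\le\Theta(a,b).
\]
\end{lemma}
\begin{proof}
The first claim follows from $J(a)-J(b)=\|a\|(a-b)+(\|a\|-\|b\|)b$. The second follows from the identity
\begin{equation}\label{eq:polar}
2\ip{\lambda a-\tilde\lambda b}{a-b}=(\lambda+\tilde\lambda)\|a-b\|^2+(\lambda-\tilde\lambda)(\|a\|^2-\|b\|^2).
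\end{equation}
Integrating the second claim along the segment, with $\|b+t(a-b)\|+\|b\|\ge t(\|a\|+\|b\|)$, gives the lower bound on $D_\omega$. Finally, $D_\omega(a,b)\le\ip{J(a)-J(b)}{a-b}\le\Theta(a,b)$.
\end{proof}

\begin{lemma}[{\cite[Lemma 5.1]{zclz}}]\label{lem:self}
If $f$ is convex with an $L_3$-Lipschitz Hessian, then for all $y,s$,
\[
\|\nabla f(y+s)-\nabla f(y)-\nabla^2f(y)s\|^2\le4L_3\|s\|\,D_f(y+s,y).
\]
\end{lemma}

\begin{lemma}\label{lem:batch}
Let $\bar\zeta$ be the mean of $n$ independent copies of $\zeta$ in \eqref{eq:noise}. Put $\varrho=\|\bar\zeta\|$ and $\nu=\tau/\sqrt n$. Then $\bar\zeta/\varrho$ is uniform on the unit circle and independent of $\varrho$. Moreover $\E\varrho^2=\nu^2/8$, $\Pr(\varrho\le a\nu)\le8a$ for all $a>0$, and $\Pr(\nu/32\le\varrho\le\nu)\ge\frac12$.
\end{lemma}
\begin{proof}
The law of $\bar\zeta$ is rotation invariant and log-concave, and each coordinate has variance $\nu^2/16$. A log-concave density on $\bbR$ with variance one is at most one \cite[Lemma 5.5]{lv}. So $\bar\zeta_1$ has density at most $4/\nu$, which gives the small-ball bound. The last claim follows from this bound and Markov's inequality.
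\end{proof}

\begin{lemma}\label{lem:wall}
Let $z$ solve \eqref{eq:step} with an arbitrary linear term and $\mu\ge0$. Let $\tilde z$ solve the same problem with an additional lower bound on the third coordinate. Then $\ell(\tilde z)\ge\ell(z)$.
\end{lemma}
\begin{proof}
If $\tilde z\ne z$, then $z$ violates the new constraint, so $\tilde z_3>z_3$. Put $a=(z_1,z_2)$, $\tilde a=(\tilde z_1,\tilde z_2)$, $\lambda=\|z\|$ and $\tilde\lambda=\|\tilde z\|$. Adding the two optimality conditions in the first two coordinates gives $\ip{\lambda a-\tilde\lambda\tilde a}{a-\tilde a}\le0$. Let $U=\|a\|^2-\|\tilde a\|^2$ and $V=z_3^2-\tilde z_3^2$, so that $\lambda^2-\tilde\lambda^2=U+V$. By \eqref{eq:polar},
\[
(\lambda+\tilde\lambda)^2\|a-\tilde a\|^2\le-U(U+V)\le V^2/4\le(\lambda+\tilde\lambda)^2(\tilde z_3-z_3)^2/4 .
\]
Hence $|\tilde z_1-z_1|\le\tilde z_3-z_3$, and the claim follows because $\kappa\le1$.
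\end{proof}

\section{Proofs of the results in Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Let $\zeta=(\cos\varphi,\sin\varphi)$ and $\lambda=\|z\|$. The optimality conditions include $\lambda z_2=-\zeta_2$ and $\lambda z_3=\kappa(\zeta_1-b\gamma)$. Therefore
\[
\ell(z)=\kappa\psi,\qquad\psi\defeq\frac{\zeta_1-b\gamma}{\lambda}-\frac23z_1 .
\]
We study $\Psi=\E\psi$ as a function of $v,\gamma,\mu,b,\kappa\ge0$; it is also defined at $\kappa=0$. The minimizer $z$ is continuous in these parameters, and $\lambda^2\ge\lambda|z_2|=|\sin\varphi|$. Since $|\sin\varphi|^{-1/2}$ is integrable, $\Psi$ is jointly continuous. Let $z^\circ,\psi^\circ,\Psi^\circ$ be the same objects without the constraint $z_1\ge-v$. Then $\Psi^\circ$ is also continuous.

\emph{Step 1: the unconstrained step.} Let $\mu=b=\kappa=0$. Then the unconstrained step has $\lambda=|\gamma+e^{i\varphi}|^{1/2}$ and $\psi^\circ=(\frac53\cos\varphi+\frac23\gamma)/\lambda$. Write $(1-x)^{-1/4}=\sum_nq_nx^n$. The $q_n$ are positive and decreasing, with $q_0=1$ and $q_1=\frac14$. By Gauss's hypergeometric summation, $\sum_nq_n^2=\Gamma(\frac12)/\Gamma(\frac34)^2<\frac65$.

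For $\gamma<1$ we have $1/\lambda=|\sum_nq_n(-\gamma)^ne^{in\varphi}|^2$. Hence $A\defeq\E[1/\lambda]=\sum_nq_n^2\gamma^{2n}\le\frac65$, and
\[
-\E\frac{\cos\varphi}\lambda=\gamma\sum_nq_nq_{n+1}\gamma^{2n}\le\gamma\Big(A-\frac34\Big)\le\frac38\gamma A .
\]
For $\gamma>1$, write $\lambda=\gamma^{1/2}|1+e^{i\varphi}/\gamma|^{1/2}$. The same calculation gives $-\E[\cos\varphi/\lambda]\le\frac3{8\gamma}\E[1/\lambda]$. Consequently, for all $\gamma\ge0$,
\begin{equation}\label{eq:free}
\Psi^\circ\ge\Big(\frac23-\frac58\Big)\gamma\,\E\frac1\lambda\ge\frac{\gamma}{24\sqrt{1+\gamma}}\qquad\text{when }\mu=b=\kappa=0 .
\end{equation}
Near $(\gamma,\mu,b,\kappa)=0$ the vector $z^\circ$ stays away from zero, so $\Psi^\circ$ is $C^1$ by the implicit function theorem. It vanishes whenever $\gamma=0$, because $\psi^\circ$ is then odd in $\zeta$. By \eqref{eq:free}, $\partial_\gamma\Psi^\circ\ge\frac1{24}$ at the origin. Hence $\Psi^\circ\ge\gamma/48$ for all sufficiently small $\gamma,\mu,b,\kappa\ge0$.

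\emph{Step 2: a constraint that is barely active.} Let $v\ge v_0$, where $v_0\in[\frac12,1)$ is to be chosen. If the constraint is inactive, then $\psi=\psi^\circ$. Otherwise, for $w\in[v,-z_1^\circ]$, minimize \eqref{eq:step} with $z_1=-w$ fixed. The endpoints give $z$ and $z^\circ$. The norm $\lambda(w)\ge w$ of the minimizer solves $\lambda^4-w^2\lambda^2=\zeta_2^2+\kappa^2(\zeta_1-b\gamma)^2$. So
\[
\frac{d\lambda}{dw}=\frac{w\lambda}{2\lambda^2-w^2},\qquad\frac{d\psi}{dw}=\frac23-\frac{(\zeta_1-b\gamma)\,w}{\lambda(2\lambda^2-w^2)} .
\]
For small $\gamma,\mu,b,\kappa$, the vector $z^\circ$ is uniformly close to $(-\zeta_1,-\zeta_2,0)$. Also $v_0\le-z_1^\circ$ and $v_0\le w\le\lambda(w)\le\|z^\circ\|$. Thus, if $v_0$ is close to $1$, then $\zeta_1$, $w$ and $\lambda$ are all close to $1$, and $d\psi/dw$ is close to $-\frac13$. Fix such a $v_0$. Then $\psi\ge\psi^\circ$ pointwise, and Step 1 gives $\Psi\ge\gamma/48$ for all $v\ge v_0$.

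\emph{Step 3: the remaining distances.} Let $\gamma=\mu=b=\kappa=0$ and $v=\cos\varphi_0\le v_0$, with $\varphi_0\in(0,\frac\pi2]$. The constraint is active for $|\varphi|<\varphi_0$, and there
\[
\psi-\psi^\circ=\cos\varphi\,\Big(\frac1\lambda-1\Big)-\frac23(\cos\varphi-v).
\]
Substitute $u=|z_2|$, so that $\lambda=\sqrt{v^2+u^2}$ and $\sin\varphi=u\lambda$. This gives
\[
\int_0^{\varphi_0}\frac{\cos\varphi}{\lambda}\,d\varphi=\int_0^{\sin\varphi_0}\Big(1+\frac{u^2}{v^2+u^2}\Big)du=2\sin\varphi_0-v\varphi_0 .
\]
Since $\Psi^\circ=0$, we get $\Psi=(\sin\varphi_0-\varphi_0\cos\varphi_0)/(3\pi)>0$. By continuity and compactness, $\Psi\ge c$ for all $v\in[0,v_0]$ and all sufficiently small $\gamma,\mu,b,\kappa$. Together with Step 2, this gives $\kappa_0\in(0,1)$ such that
\begin{equation}\label{eq:small}
\text{if }\gamma,\mu,b,\kappa\le\kappa_0,\quad\text{then}\quad\Psi\ge c\gamma\ \text{ for all }v\ge0,\quad\text{and}\quad\Psi\ge c\ \text{ for }v\le\tfrac12 .
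\end{equation}
This proves (i) for any fixed $\kappa\in(0,\kappa_0]$.

\emph{Step 4: part (ii).} Let $\vartheta\le\kappa_0/4$, and note that $\mu=2\sqrt{\vartheta\gamma}$. If $\gamma\le\kappa_0$, then \eqref{eq:small} gives $\Psi\ge c\vartheta/4$. If $\gamma\ge\kappa_0$, then $\|z^\circ\|^2\le\gamma+2<\gamma/\vartheta=v^2$, so $\Psi=\Psi^\circ$. On $\gamma\in[\kappa_0,100]$, \eqref{eq:free} and continuity give $\Psi^\circ\ge c$ once $\kappa$ and $\vartheta$ are small enough. Fix them accordingly. Finally, if $\gamma\ge100$, then
\[
\lambda\ge-z_1^\circ=\frac{\gamma+\zeta_1}{\mu+\lambda}\ge\frac{\gamma-1}{\sqrt\gamma+\sqrt{\gamma+2}}\ge0.49\sqrt\gamma ,
\]
so $\psi^\circ\ge\sqrt\gamma/4=\sqrt\vartheta\,v/4$. Since $v$ is bounded when $\gamma\le100$, part (ii) follows.
\end{proof}

We use two facts about an actual step. First, condition on the past and on the radius $\varrho$ of the batch mean, and put $r=\sqrt{2\varrho/\eta}$. Substitute $x=x_k+rz$ in $m_k$ and divide by $\varrho r$. For the instances of Theorems \ref{thm:acc}(a) and \ref{thm:lp}, with the constraint on $x^{(3)}$ left out, this gives \eqref{eq:step} with $\zeta$ uniform on the unit circle and
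\begin{equation}\label{eq:scale}
v=x_k^{(1)}/r,\qquad\gamma=\partial_1f(x_k)/\varrho,\qquad\mu=r\,\partial_1^2f(x_k)/\varrho .
\end{equation}
Second, $h$ is an indicator and $x_k$ is feasible. Testing the optimality condition against $x_k$ gives
\begin{equation}\label{eq:len}
\|x_{k+1}-x_k\|^2\le2\|g_k\|/\eta .
\end{equation}
Below, $d_k$ is the conditional expectation of $\ell(x_{k+1})-\ell(x_k)$ given the past. Note that $|\ell(x)|\le2\|x\|$.

\begin{proof}[Proof of Theorem \ref{thm:acc}]
(a) The Hessian of $f$ is Lipschitz with constant $\vartheta\eta\le L_3$. In \eqref{eq:scale} we have $\gamma=\vartheta v^2$ and $\mu=2\vartheta v$. Lemmas \ref{lem:drift}(ii) and \ref{lem:batch} give
\begin{equation}\label{eq:dk}
d_k\ge c_0\big(\E r+x_k^{(1)}\big)\ge c\big(\delta_k+x_k^{(1)}\big).
\end{equation}
Summing proves the bound in expectation.

If $\partial_1f(x_k)\ge\tau$, then the first coordinate does not increase. Otherwise the step has length at most $2\sqrt{\tau/\eta}$, by \eqref{eq:len}. Hence $x_k^{(1)}\lesssim\sqrt{\tau/\eta}$ for all $k$. By \eqref{eq:len} and \eqref{eq:dk}, the conditional variance of $\ell(x_{k+1})$ is at most
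\[
C\big(\delta_k^2+(x_k^{(1)})^2\big)\lesssim\sqrt{\tau/\eta}\;d_k .
\]
Put $V_t=\sum_{k<t}d_k\ge cS_t$. Then $\sum_kd_k/V_{k+1}^2<\infty$. If $S_t\to\infty$, the strong law for martingales gives $\ell(x_t)/V_t\to1$ almost surely.

(b) Add the term $p\,x^{(3)}$ to $f$, where $p>0$, add the constraint $x^{(3)}\ge0$, and start at $(0,0,R)$. Then $x^*=0$ is a minimizer, and $F(x)-F^*\ge p\,\ell(x)$ for feasible $x$. By Lemma \ref{lem:cubic}, the new linear term moves the minimizer of the subproblem by at most $2\sqrt{p/\eta}$. By Lemma \ref{lem:wall}, the new constraint does not decrease $\ell$. So \eqref{eq:dk} gives
\[
\E\,\ell(x_t)\ge R+cS_t-4t\sqrt{p/\eta}.
\]
With $\sqrt{p/\eta}=(R+cS_t)/(8t)$ we obtain $\E[F(x_t)-F^*]\ge\eta(R+cS_t)^3/(128t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
In \eqref{eq:scale} we have $\gamma=p/\varrho$, $\mu=0$ and $b=\kappa$. Given a radius $\varrho\ge p/\kappa$, Lemmas \ref{lem:drift}(i) and \ref{lem:wall} show that the mean increment of $\ell$ is at least $c_0rp/\varrho\ge cp/\sqrt{\eta_k\varrho}$. For any radius, \eqref{eq:len} bounds the absolute increment by $C\sqrt{(p+\varrho)/\eta_k}$.

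Let $\nu=\tau/\sqrt{n_k}$, and let $K\ge32/\kappa$ be a large absolute constant. If $\nu\ge Kp$, Lemma \ref{lem:batch} gives
\[
d_k\ge\frac1{\sqrt{\eta_k}}\Big(\frac{cp}{2\sqrt\nu}-C\sqrt p\cdot\frac p\nu\Big)\ge\frac{cp}{4\sqrt{\eta_k\nu}}>0 .
\]
If $\nu<Kp$, then $d_k\ge-C\sqrt{p/L_3}$ and $n_k>\tau^2/(Kp)^2$. In both cases
\[
d_k\ge-C\,n_k\,p^{5/2}\tau^{-2}L_3^{-1/2}.
\]
The stopping time $T$ is at most $N$, and the increments are bounded. By optional stopping,
\[
\E\,\ell(x_T)\ge R-CNp^{5/2}\tau^{-2}L_3^{-1/2}\ge R/2,
\]
if the constant $c$ in the statement is small enough. The same holds for $x_{\min\{t,T\}}$, and hence for convex combinations with deterministic weights. Finally, $F(x)-F^*\ge p\kappa^2\ell(x)=4\epsilon\,\ell(x)/R$ for feasible $x$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:upper}}

Dividing $F$, $g_t$ and $H_t$ by $\eta/2$, we may assume that $\eta=2$ and $L_3\le2$.

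\subsection{One step}

By Lemma \ref{lem:cubic}, $m_k(x)-m_k(y_{k+1})\ge\frac16\|x-y_{k+1}\|^3$. In particular $\|x_{k+1}-y_{k+1}\|\le3\delta_k$. With $u=\|x-x_k\|$, Taylor's bound gives
\[
-\delta_ku^2-2\delta_k^2u\le m_k(x)-F(x)\le\tfrac23u^3+\delta_ku^2+2\delta_k^2u\qquad\text{on }\operatorname{dom}h .
\]
Apply these bounds at $x^*$ and $y_{k+1}$, and use $F(y_{k+1})\ge F^*$. With $\hat R=\|x_k-x^*\|+\delta_k$ we get $R_{k+1}^3\lesssim\hat R^3+\delta_k(R_{k+1}+\hat R)^2$, so $R_{k+1}\lesssim\hat R$. In particular,
\begin{equation}\label{eq:start}
\bar R_2\lesssim R+\delta_0 .
\end{equation}

Next we merge the three errors into one. Let $h'_{k+1}\in\partial h(y_{k+1})$ be the subgradient in the optimality condition for $m_k$. Define
\begin{gather*}
s_k=y_{k+1}-y_k,\qquad r_k=\|s_k\|,\qquad F_k=F(y_k),\qquad G_k=\nabla f(y_k)+h'_k,\qquad A_k=\nabla^2f(y_k),\\
e_k=\nabla f(y_{k+1})-\nabla f(y_k)-A_ks_k,\qquad a_k=\|e_k\|/r_k\le r_k,
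\end{gather*}
with $a_k=0$ if $r_k=0$. Put $\chi_k=\nabla f(y_k)+A_ks_k+J(s_k)+h'_{k+1}$, so that
\begin{equation}\label{eq:G}
G_{k+1}=-J(s_k)+e_k+\chi_k .
\end{equation}
With $z=x_k-y_k$, the optimality condition reads $g_k+H_k(s_k-z)+J(s_k-z)+h'_{k+1}=0$. Hence
\[
\chi_k=[\nabla f(y_k)+A_kz-g_k]+(A_k-H_k)(s_k-z)+[J(s_k)-J(s_k-z)].
\]
Set $\delta_{-1}=\delta_0$ and $\bar\delta_k=14\delta_{k-1}$. Since $\|z\|\le3\delta_{k-1}$,
\[
\|\chi_k\|\le14\delta_{k-1}r_k+44\delta_{k-1}^2\le\bar\delta_k(r_k+\bar\delta_k).
\]
Each step satisfies
\begin{gather}
\|G_{k+1}\|\le2(r_k+\bar\delta_k)^2,\qquad F_k-F_{k+1}\ge\tfrac13r_k^3-C\bar\delta_k^3,\label{eq:descent}\\
R_{k+1}\le R_k+\alpha_k,\qquad\alpha_k\defeq a_k+2\bar\delta_k .\label{eq:fejer}
\end{gather}
The first bound follows from \eqref{eq:G}. For the second, Taylor's bound and the convexity of $h$ give $F_{k+1}-F_k\le\ip{\chi_k}{s_k}-\frac23r_k^3$, and we apply Young's inequality. The third is trivial if $r_k\le\bar\delta_k$. Otherwise $\ip{G_{k+1}}{y_{k+1}-x^*}\ge0$ and \eqref{eq:G} give
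\[
R_{k+1}(R_{k+1}-R_k)\le\ip{s_k}{y_{k+1}-x^*}\le\alpha_kR_{k+1}.
\]

\subsection{The Taylor remainders are small on average}

Fix $i\ge1$ and a number $\delta\ge\bar\delta_i$, and put $\rho_k=\|G_k\|^{1/2}+\delta$. Summing \eqref{eq:descent}, and using $F_i-F_{i+T}\le\|G_i\|\sum_{k=i}^{i+T-1}r_k$ and Young's inequality, we get
\begin{equation}\label{eq:cubes}
\sum_{k=i}^{i+T-1}r_k^3\lesssim T\rho_i^3\qquad\text{for all }T\ge1 .
\end{equation}
Since $a_k\le r_k$, this also bounds $\sum a_k^2r_k$. The next lemma gains a power of $T$.

\begin{lemma}\label{lem:key}
There is an absolute constant $\theta\in(0,\frac18]$ such that, for all $T\ge1$,
\[
\sum_{k=i}^{i+T-1}a_k^2r_k\lesssim T^{1-2\theta}\rho_i^3+T\delta^2\rho_i .
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_i$. By \eqref{eq:cubes} and \eqref{eq:descent}, some $T'\in(T,2T]$ has $\|G_{i+T'}\|\lesssim\rho^2$. Replace $T$ by $T'$, and shift the indices so that $i=0$. Now freeze the trajectory: for $k<0$ let $(y_k,h'_k)=(y_0,h'_0)$, and for $k>T$ let $(y_k,h'_k)=(y_T,h'_T)$. For $k\notin[0,T)$ we then have $s_k=e_k=0$, and \eqref{eq:G} holds with $\chi_k\in\{G_0,G_T\}$. Sums over $k$ now run over $\mathbb Z$, and sums over $l$ run over $l\ge0$. All of them converge geometrically. We must bound $P\defeq\sum_ka_k^2r_k$.

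For real $M\ge16$ and $q=1-1/M$, define the averaged steps
\[
w_k=\frac1M\sum_lq^ls_{k+l},\qquad u_k=\frac1M\sum_lq^ls_{k-1-l},\qquad\bar w_k=\frac1M\sum_lq^lw_{k-l},
\]
and put $\sigma_k=s_k-w_{k+1}$ and $\beta_k=w_{k+1}-\bar w_k$. Comparing coefficients gives
\begin{equation}\label{eq:id}
s_k-w_k=q\sigma_k,\quad w_k-w_{k+1}=\frac{\sigma_k}M,\quad\bar w_{k+1}-\bar w_k=\frac{\beta_k}M,\quad w_{k+1}-u_{k+1}=(1+q)\beta_k .
\end{equation}
Let $\phi_k=D_f(y_k+Mw_k,y_k)/M$, and define
\begin{gather*}
\cE(M)=\sum_k[\omega(s_k)-\omega(w_k)],\qquad X=\sum_k(r_k+\|w_k\|)\|\sigma_k\|^2,\qquad Y=\sum_k\Theta(w_{k+1},\bar w_k),\\
\Phi=\sum_k\phi_k,\qquad\Pi=\sum_k\|\chi_k\|(\|\sigma_k\|+\|\beta_k\|).
\end{gather*}
By Jensen's inequality and \eqref{eq:cubes}, $0\le\cE(M)\lesssim T\rho^3$. Also $\sum_k\|\sigma_k\|^3\le\frac{16}{15}X$ and $\sum_k\|\beta_k\|^3\le Y$. We bound $\cE+P$ in terms of $Y$, and then $Y$ in terms of the derivative of $\cE$.

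\emph{Step 1: convexity at scale $M$.} We have $y_k+Mw_k=\frac1M\sum_lq^ly_{k+1+l}$ and $y_k-Mu_k=\frac1M\sum_lq^ly_{k-1-l}$. Hence
\[
M\big(\phi_k+\ip{G_k}{w_k}\big)\le\frac1M\sum_lq^l(F_{k+1+l}-F_k),\qquad-M\ip{G_k}{u_k}\le\frac1M\sum_lq^l(F_{k-1-l}-F_k).
\]
Sum over $k$ and use $\sum_l(l+1)q^l=M^2$. This gives
\begin{equation}\label{eq:long}
\Phi+\sum_k\ip{G_k}{w_k}\le F_T-F_0\le\sum_k\ip{G_k}{u_k}.
\end{equation}

\emph{Step 2: descent relative to the averaged motion.} Since $y_{k+1}-w_{k+1}=y_k+\sigma_k$, convexity gives
\[
f(y_{k+1})\le f(y_k+\sigma_k)+\ip{\nabla f(y_{k+1})}{w_{k+1}},\qquad h(y_{k+1})-h(y_k)\le\ip{h'_{k+1}}{s_k}.
\]
Apply Taylor's bound to $f(y_k+\sigma_k)$, and use the definition of $\chi_k$ and $s_k=w_k+q\sigma_k$. With $Q_k=\ip{A_k\sigma_k}{\sigma_k}$ we obtain
\begin{equation}\label{eq:frame}
F_{k+1}-F_k\le\ip{G_{k+1}}{w_{k+1}}+\ip{\chi_k-J(s_k)}{\sigma_k}-\ip{A_kw_k}{\sigma_k}-(q-\tfrac12)Q_k+\tfrac13\|\sigma_k\|^3 .
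\end{equation}
For any vector $v$, the three-point identity and Taylor's bounds give
\begin{align*}
0\le D_f(y_k+Mw_k,y_k+v)&=M\phi_k+D_f(y_k,y_k+v)-M\ip{\nabla f(y_k+v)-\nabla f(y_k)}{w_k}\\
&\le M\phi_k+\tfrac12\ip{A_kv}v+\tfrac23\|v\|^3-M\ip{A_kw_k}v+M\|w_k\|\|v\|^2 .
\end{align*}
The choice $v=-\sigma_k/50$ yields
\begin{equation}\label{eq:cross}
-\ip{A_kw_k}{\sigma_k}\le50\phi_k+\tfrac1{50}\big(Q_k+\|\sigma_k\|^3+\|w_k\|\|\sigma_k\|^2\big).
\end{equation}

Let $I=\sum_k\ip{J(s_k)}{\sigma_k}$. By the convexity of $\omega$, $I\ge\cE$. By \eqref{eq:id},
\[
\sum_k\ip{J(w_k)}{\sigma_k}\ge M\sum_k[\omega(w_k)-\omega(w_{k+1})]=0 .
\]
So Lemma \ref{lem:cubic} gives $I\ge\frac1q\sum_k\ip{J(s_k)-J(w_k)}{s_k-w_k}\ge\frac q2X\ge\frac{15}{32}X$.

Insert \eqref{eq:cross} in \eqref{eq:frame}, sum over $k$, and use the left inequality of \eqref{eq:long}. The terms $\|\sigma_k\|^3$ and $\|w_k\|\|\sigma_k\|^2$ contribute at most $\frac25X\le\frac67I$. Therefore $I+\sum_kQ_k\lesssim\Phi+\Pi$.

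By Lemma \ref{lem:self} and the convexity of $D_f(\cdot,y_k)$,
\[
\tfrac18a_k^2r_k\le D_f(y_k+s_k,y_k)\le\tfrac12D_f(y_k+2w_k,y_k)+\tfrac12D_f(y_k+2q\sigma_k,y_k)\le\phi_k+Q_k+\tfrac43\|\sigma_k\|^3 .
\]
Altogether,
\begin{equation}\label{eq:s2}
\cE+X+P\lesssim\Phi+\Pi .
\end{equation}

\emph{Step 3: bounds on $\Phi$ and $\Pi$.} By \eqref{eq:long}, \eqref{eq:id} and \eqref{eq:G},
\[
\Phi\le(1+q)\sum_k\ip{J(s_k)-e_k-\chi_k}{\beta_k}.
\]
Moreover $\sum_k\ip{J(\bar w_k)}{\beta_k}\le M\sum_k[\omega(\bar w_{k+1})-\omega(\bar w_k)]=0$, so we may replace $J(s_k)$ by $J(s_k)-J(\bar w_k)$. Put $W_k=r_k+\|w_{k+1}\|+\|\bar w_k\|$. Since $s_k-\bar w_k=\sigma_k+\beta_k$, Lemma \ref{lem:cubic} gives
\[
\Phi\le2\sum_k\big[W_k(\|\sigma_k\|+\|\beta_k\|)+r_ka_k\big]\|\beta_k\|+2\Pi .
\]
We have $W_k\lesssim r_k+\|w_k\|+\|\beta_k\|$ and $W_k\lesssim\|w_{k+1}\|+\|\bar w_k\|+\|\sigma_k\|$. With $Z=X+Y+P$, H\"older's inequality gives
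\[
\sum_kW_k\|\sigma_k\|^2\lesssim Z,\qquad\sum_kW_k\|\beta_k\|^2\lesssim Z^{1/3}Y^{2/3}.
\]
By the Cauchy--Schwarz inequality, $\Phi\lesssim Z^{2/3}Y^{1/3}+\Pi$.

Let $B=T\delta^2\rho$. By \eqref{eq:cubes}, $\sum_kr_k\lesssim T\rho$. So the indices $k\in[0,T)$, where $\|\chi_k\|\le\delta r_k+\delta^2$, contribute at most $C(B^{1/2}Z^{1/2}+B^{2/3}Z^{1/3})$ to $\Pi$.

For $k<0$ we have $u_{k+1}=0$ and $w_{k+1}=q^{-k-1}w_0$. For $k\ge T$ we have $w_{k+1}=0$ and $u_{k+1}=q^{k+1-T}u_T$. By Jensen's inequality, $\|w_0\|^3+\|u_T\|^3\lesssim T\rho^3/M$. So these indices contribute at most $C\rho^2M(\|w_0\|+\|u_T\|)\lesssim M^{2/3}T^{1/3}\rho^3$ to $\Pi$.

Insert these bounds in \eqref{eq:s2}, add $Y$ to both sides, and absorb $Z$ by Young's inequality. This gives
\begin{equation}\label{eq:s3}
\cE(M)+P\lesssim Y+B+M^{2/3}T^{1/3}\rho^3 .
\end{equation}

\emph{Step 4: varying the scale.} Differentiating the definition of $w_k$ gives $M\partial_Mw_k=\frac1M\sum_lq^l(w_{k+1+l}-w_k)$. Since $\sum_k\omega(w_k)$ is invariant under shifts of the index,
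\[
M\cE'(M)=\frac1M\sum_lq^l\sum_kD_\omega(w_{k+1},w_{k-l})\ge\frac16\sum_k\frac1M\sum_lq^lD_\omega(w_{k-l},w_{k+1})\ge\frac16\sum_kD_\omega(\bar w_k,w_{k+1})\ge\frac Y{36}.
\]
Here we used Lemma \ref{lem:cubic} and Jensen's inequality.

If $T<256$, the lemma follows from \eqref{eq:cubes}. Otherwise \eqref{eq:s3} gives an absolute constant $C_0\ge2$ such that
\[
\cE(M)+P'\le C_0M\cE'(M)\quad\text{for }16\le M\le\sqrt T,\qquad P'\defeq P-C_0(B+T^{2/3}\rho^3).
\]
So $(\cE(M)+P')M^{-1/C_0}$ is nondecreasing on this interval. Using $\cE(16)\ge0$ and $\cE+P\lesssim T\rho^3$, we get
\[
P'\le(16/\sqrt T)^{1/C_0}\big(\cE(\sqrt T)+P\big)\lesssim T^{1-1/(2C_0)}\rho^3 .
\]
The lemma follows with $\theta=1/(4C_0)$.
\end{proof}

\begin{lemma}\label{lem:sum}
For all $T\ge1$, $\ \sum_{k=i}^{i+T-1}a_k\lesssim T^{1-\theta}\rho_i+T\delta$.
\end{lemma}
\begin{proof}
Split $[i,i+T)$ into stages. A stage that starts at $j$ ends at the first later index $j'$ with $\rho_{j'}\le\rho_j/2$, or at $i+T$. If $\rho_j=0$, then all later steps vanish by \eqref{eq:cubes}, so assume $\rho_j>0$.

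Let the stage have $T_j$ steps. By \eqref{eq:cubes}, its last step has $a_k\le r_k\lesssim T_j^{1/3}\rho_j$. Each other step has $\rho_j/2<\rho_{k+1}\le3(r_k+\delta)$, by \eqref{eq:descent}. So either $a_k\le r_k\le\delta$, or $r_k\ge\rho_j/12$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:key}, the steps of the second kind contribute at most
\[
\Big(\frac{12T_j}{\rho_j}\sum_{k=j}^{j+T_j-1}a_k^2r_k\Big)^{1/2}\lesssim T_j^{1-\theta}\rho_j+T_j\delta .
\]
Now sum over the stages, along which $\rho_j$ decreases geometrically.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{lemma}\label{lem:grad}
Let $K\ge2$ and $\delta=\bar\delta_{\lfloor K/2\rfloor}$. Then some $i\in(K/2,K]$ has $\|G_i\|^{1/2}\lesssim\bar R_K/K+\delta$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the minimum of $\|G_i\|^{1/2}$ over these indices. We may assume that $\gamma>C_1\delta$ for a large absolute constant $C_1$. Then \eqref{eq:descent} gives $r_{i-1}\ge\frac12\|G_i\|^{1/2}$ and $F_{i-1}-F_i\ge c\|G_i\|^{3/2}$ for each such $i$.

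For $l\ge0$, consider the group of indices with $2^l\gamma\le\|G_i\|^{1/2}<2^{l+1}\gamma$. Its first member has $F_i-F^*\le4^{l+1}\gamma^2\bar R_K$, and each later member decreases $F$ by at least $c\,8^l\gamma^3$. If the group is nonempty, then also $2^l\gamma\le2r_{i-1}\le4\bar R_K$. So the group has at most $C\bar R_K/(2^l\gamma)$ members. Summing over $l$ gives $K\lesssim\bar R_K/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Take $\alpha_k$ from \eqref{eq:fejer}, and take $i$ and $\delta$ from Lemma \ref{lem:grad}. Then apply Lemma \ref{lem:sum} with $T=2K-i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:block}, for $K=2,4,8,\ldots$,
\[
\bar R_{2K}\le(1+CK^{-\theta})\bar R_K+CK\delta_{K/2-1}.
\]
The product of the factors $1+CK^{-\theta}$ converges. Since $\delta_k$ is nonincreasing, the sum of $K\delta_{K/2-1}$ over such $K\le t$ is at most $CS_t$. With \eqref{eq:start} we get $\bar R_t\lesssim R+S_t$. The first claim follows because $\|x_t-y_t\|\le3\delta_{t-1}$.

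The difference $F-m_{t-1}$ does not involve $h$. On the segment $[y_t,x_t]$ its gradient has norm at most $C(r_{t-1}+\bar\delta_{t-1})^2$. Hence, by Assumption \ref{ass:adv} and \eqref{eq:descent},
\begin{equation}\label{eq:last}
F(x_t)\le F_t+C\bar\delta_{t-1}(r_{t-1}+\bar\delta_{t-1})^2\le F_{t-1}+C'\bar\delta_{t-1}^3 .
\end{equation}
For $t\le2$, the second claim follows from the first inequality in \eqref{eq:last}, together with $F_t-F^*\le\|G_t\|R_t$, \eqref{eq:descent} and \eqref{eq:start}. For $t\ge3$, apply Lemma \ref{lem:grad} with $K=t-1$, and note that $\delta\lesssim S_t/t$. Then \eqref{eq:descent} and \eqref{eq:last} give
\[
F(x_t)-F^*\le F_i-F^*+Ct\delta^3\le\|G_i\|\bar R_t+Ct\delta^3\lesssim(R+S_t)^3/t^2 .
\]

If $\sum_t\delta_t<\infty$, then $\sum_k\alpha_k<\infty$ by Lemma \ref{lem:block}. So $\|x_t-x^*\|$ converges for every minimizer $x^*$. The sequence has a cluster point, which is a minimizer because $F$ is closed and $F(x_t)\to F^*$. Therefore $x_t$ converges to this point.
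\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:online} and \ref{cor:threshold}]
We return to the original scaling. The vector and matrix Hoeffding inequalities \cite{pinelis,tropp} give, for $u>0$,
\[
\Pr(\|g_k-\nabla f(x_k)\|\ge u)\le2e^{-n_ku^2/(2\tau^2)},\qquad\Pr(\|H_k-\nabla^2f(x_k)\|\ge u)\le2d\,e^{-n_k'u^2/(8\tau'^2)} .
\]

For Corollary \ref{cor:online}, take
\[
n_k=1+\Big\lfloor\frac{\tau^2t^4\log2t}{\eta^2R^4}\Big\rfloor,\qquad n_k'=1+\Big\lfloor\frac{\tau'^2t^2\log2dt}{\eta^2R^2}\Big\rfloor .
\]
Let $\delta$ be the smallest number such that the inequalities of Assumption \ref{ass:adv} hold with $\delta_k=\delta$ for all $k<t$. A union bound and integration of the tails give $\E\delta^3\lesssim R^3/t^3$. Continue the run with exact steps, and apply Theorem \ref{thm:upper} to each sample path. This gives
\[
\E[F(x_t)-F^*]\lesssim\eta\,\E(R+t\delta)^3/t^2\lesssim\eta R^3/t^2 .
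\]
It remains to take $t=\lceil C(\eta R^3/\epsilon)^{1/2}\rceil$ and count the samples.

For Corollary \ref{cor:threshold}, first let $a>4$, and choose $e$ with $1<e<\min\{a/4,a'/2\}$. By the Borel--Cantelli lemma, Assumption \ref{ass:adv} holds almost surely with $\delta_k=\Lambda(k+1)^{-e}$, for a finite random $\Lambda$. Theorem \ref{thm:upper} then gives convergence. If $a\le4$, then $\sum_kn_k^{-1/4}=\infty$, and $\|x_t\|\to\infty$ almost surely on the instance of Theorem \ref{thm:acc}(a).
\end{proof}

\end{document}
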